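# Masked Contextures: The Exact Exponent of Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bounds of the contexture theory are polynomial in the context complexity, which for random masking is exponential in the input dimension. We show that this exponential dependence cannot be removed, even under a constant spectral gap, and we find its exact exponent.

Let each coordinate of an unknown distribution on $\{\pm1\}^n$ be visible with probability $\rho$. Suppose that the top nontrivial eigenfunction of the context is essentially bounded, and that a constant gap separates its eigenvalue from the remaining ones, which are at most $\lambda$. For every $\lambda>\rho$, this eigenfunction can be learned with vanishing worst-case error from $m$ samples if and only if $\log_2m=\rho n+\omega(\sqrt n)$. At $\lambda=\rho$, the value for independent coordinates, the exponent drops to zero. For $m=2^{rn}$ with $r<\rho$, we determine the minimax error up to a factor $O(\log(e/r))$. For $r<\rho(\lambda-\rho)/(1-\rho)$, no learner asymptotically improves on a constant encoder.

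## 1 Introduction to the Sample Complexity of Masking

Masking is one of the most common training signals for foundation models. The contexture theory of Zhai [1] describes what it teaches given infinite data. An input and its masked view define an operator, and many pretraining objectives are optimized by the top eigenfunctions of that operator.

With $m$ samples, the guarantees in [1, §5.2] and [2, Theorem 2] contain a term $\kappa^2/\sqrt m$, where $\kappa$ is the context complexity. For the uniform distribution on $\{\pm1\}^n$ with mask ratio $\alpha$, we have $\kappa^2=(2-\alpha)^n$, so these guarantees require $(2-\alpha)^{2n}$ samples. Reconciling this with the success of pretraining in high dimension is left open in [1, §5.1].

One might blame the analysis. The quantity $\kappa^2$ is at least the sum of all eigenvalues, while the top eigenfunctions of the uniform hypercube are linear. This suggests that a few large eigenvalues followed by a gap should make learning cheap, and leads to our question:

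> *If a masking context has one dominant eigenfunction and a constant spectral gap, how many samples are needed to learn that eigenfunction?*

### 1.1 Central Theme: A Spectral Gap Does Not Remove the Curse

A view can sometimes identify one of exponentially many codewords, and otherwise look like uniform noise. The first kind of view can reveal a label that must be memorized separately for each codeword. The second kind keeps the data well connected, which produces a spectral gap.

**Takeaways.**

- The worst-case cost is one bit of $\log_2m$ per visible coordinate.
- This cost appears as soon as the second nontrivial eigenvalue may exceed the top one of independent coordinates by a constant.
- Even detecting a large eigenvalue can require exponentially many samples.

Section 2 constructs contexts on which every learner fails completely. Section 3 proves a lower bound up to the exact threshold. Section 4 proves the upper bounds.

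### 1.2 The Masking Context: Definitions and Main Result

Let $X\sim P$ take values in $\{\pm1\}^n$. Fix the mask ratio $\alpha\in(0,1)$ and put $\rho=1-\alpha$. A set is **$t$-random** if it contains each element independently with probability $t$. The context variable is the **view** $A=(S,X_S)$, where $S\subseteq[n]$ is $\rho$-random. Define
$$\Pi_Sf=\mathbb E[f\mid X_S],\qquad (Tg)(x)=\mathbb E_S\,g(S,x_S),\qquad K=TT^*=\mathbb E_S\,\Pi_S .$$
The operator $K$ on $L^2(P)$ has eigenvalues $1=s_0^2\ge s_1^2\ge\cdots$ and orthonormal eigenfunctions $\mu_0\equiv1,\mu_1,\dots$. For the uniform distribution, $s_1^2=\rho$. The context complexity is $\kappa^2=\max_x\mathbb E_S[1/P(X_S=x_S)]$, with $x$ ranging over the support.

A learner receives $m$ independent samples from the unknown $P$ and may mask them as often as it wishes. This is *transformation access* in [1]. Its computation is unrestricted. It outputs an encoder $\Phi$, evaluated by the error of the best linear probe:
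$$\operatorname{err}(\Phi,f)=\min_{w,w_0}\|w^\top\Phi+w_0-f\|^2 .$$
All limits are taken as $n\to\infty$ with the other parameters fixed.

**Definition 1.1.** Fix $\rho\le\lambda<\lambda'<1$. A sequence $(P_n)$ is **admissible** if $s_1^2\ge\lambda'$ and $s_2^2\le\lambda$ for all large $n$, and $\|(|\mu_1|-2)_+\|\to0$. The **excess association** is
$$\beta=(\lambda-\rho)/\alpha\in[0,1).$$
For sample sizes $m=m(n)$, the **minimax error** is
$$\mathcal R(m)=\inf_{\text{learners}}\ \sup_{(P_n)\text{ admissible}}\ \limsup_n\ \mathbb E\operatorname{err}(\Phi,\mu_1),$$
where $\Phi$ is one-dimensional.

The last admissibility condition prevents $\mu_1$ from living on a set too rare to be sampled. A constant encoder has error $1$.

**Theorem 1.2.** *There are a constant $c_0>0$ depending only on $\alpha,\lambda'$, and an absolute constant $C_0$, such that:*

1. *If $\beta>0$, then $\mathcal R(m)=0$ if and only if $(\log_2m-\rho n)/\sqrt n\to+\infty$.*
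2. *If $0<r<\rho\beta$, then $\mathcal R(2^{rn})=1$.*
3. *If $0<r<\rho$, then*
$$c_0\min\Big\{1,\frac\beta r\Big\}\ \le\ \mathcal R(2^{rn})\ \le\ \frac{C_0}{(\lambda'-\lambda)^3}\cdot\frac\beta r\log\frac er .$$

**Remark 1.3.** When $\beta=0$, part 3 gives $\mathcal R(2^{rn})=0$ for every $r>0$. The exponent of consistent learning therefore jumps from $0$ to $\rho$ at $\lambda=\rho$. The lower bounds also hold for encoders of dimension up to $m$, and for learners given downstream labels.

### 1.3 Prior Work

The closest upper bounds are those of [1, 2]. The threshold $2^{\rho n}$ is exponentially smaller than even the value $\kappa^2=(1+\rho)^n$ of the uniform hypercube. HaoChen et al. [3] introduced the spectral contrastive loss and bounded its error through the complexity of an encoder class. We use their loss and their route from excess loss to subspace error, and we supply a class that works for every admissible distribution. Cabannes et al. [5] studied masking on the uniform hypercube.

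Among lower bounds, Saunshi et al. [4] showed that disjoint augmentations admit bad population minimizers. Their contexts have no gap at small embedding dimension, whereas our population optimum is unique and solves the task. Wang [6] found optimal separation distances for manifolds of fixed dimension. Baliga [7] proved an exponential lower bound for learning smooth distributions, using exponentially many far-apart bumps. Our examples must instead keep all but one nontrivial eigenvalue near $\rho$. Koehler, Lee and Vuong [8] showed that a gap after a few eigenvalues helps in sampling and in learning Ising models. We make no parametric assumption.

Several ingredients are classical. Lemma 2.2(a) is a form of soft covering [9, 10], and Lemma 2.2(c) is random coding within the $\sqrt n$ window of capacity [11]. Storing a secret once per authorized set comes from secret sharing [12]. Conditioning on a few coordinates to remove correlations follows [13, 14]. Lemma C.1 and the subsequent degree truncation are the argument for monotone functions in [15]. Measuring the roughness of a density through its square root goes back to [16].

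## 2 Complete Failure: Hiding a Label in Critical Codes

In our constructions, $X$ is a function of latent variables. We extend $\Pi_S$ and $K$ to functions of those variables by the same formulas, which only adds zero eigenvalues. Unused coordinates of $X$ are set to $1$.

### 2.1 Critical Codes

**Definition 2.1.** Fix $q\in(0,1)$, and let $z_q$ satisfy $\Pr[\mathcal N(0,1)>z_q]=q$. For block length $b$, put
$$\ell=\lfloor\rho b+z_q\sqrt{\rho\alpha b}\rfloor,\qquad M=b^42^\ell .$$
A **critical code** consists of independent uniform words $c(1),\dots,c(M)\in\{\pm1\}^b$. A block with visible set $S\subseteq[b]$ is **short** if $|S|\le\ell$, and **long** otherwise.

By the central limit theorem, a block is long with probability $q+o(1)$.

**Lemma 2.2 (Proof in Appendix A.2).** *Let $U$ be uniform on $[M]$, and let $\Pi_S$ condition on $c(U)_S$. With probability $1-o(1)$, the code has the following properties.*

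- *(a) For every short $S$, every pattern in $\{\pm1\}^S$ equals $c(u)_S$ for $(1\pm1/b)M2^{-|S|}$ indices $u$.*
- *(b) The operator $\mathbb E[\Pi_S\mid S\text{ short}]$ has norm at most $\rho+o(1)$ on mean-zero functions of $U$.*
- *(c) The probability that $S$ is long and $c(U)_S=\pm c(u)_S$ for some $u\ne U$ is $o(1)$. So is the probability that $S$ is long and an independent uniform string agrees on $S$ with some $\pm c(u)$.*

Thus a long view almost always identifies the codeword, while a short view contracts functions as well as it does on the uniform hypercube.

### 2.2 The Construction

Let $0<r<\rho\beta$. Choose $r/\rho<q'<q<\beta$, a large constant $B$, and $k=\lceil q'B\rceil$. Take a critical code of length $b=\lfloor(n-\binom Bk)/B\rfloor$. For each $k$-subset $\tau\subseteq[B]$, draw an independent uniformly random function $h_\tau:[M]^\tau\to\{\pm1\}$.

To generate an input, draw a fair sign $Y$ and independent uniform indices $U_1,\dots,U_B\in[M]$. Set
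$$X=\Big(c(U_1),\dots,c(U_B),\ \big(Yh_\tau(U_\tau)\big)_{|\tau|=k}\Big). \tag{1}$$
We call the last $\binom Bk$ coordinates **tags**. A typical view decodes about $qB>k$ blocks, so someone who knows $P$ can read $Y$ from a tag. A learner can do so only after seeing the same $k$ indices together.

**Theorem 2.3 (Proof in Appendix A.3).** *Consider any learner that receives $m\le2^{rn}$ labeled samples $(X,Y)$ and outputs an encoder of dimension at most $m$. There is an admissible sequence of the form (1) on which*
$$\operatorname{err}(\mu_1,Y)\to0\qquad\text{and}\qquad\mathbb E\operatorname{err}(\Phi,\mu_1)\to1 .$$

This proves part 2 of Theorem 1.2.

**Remark 2.4.** Every point in the support of (1) has probability at least $1/(2M^B)$, so $\kappa^2\le2^{\rho n+o(n)}$. Taking $\beta$ close to $1$ shows that, for every $\epsilon>0$, $\kappa^{2-\epsilon}\operatorname{poly}(n)$ samples are insufficient for some constant gap.

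The metric of [1, §3.3] evaluates a context from its estimated eigenvalues. Under transformation access, these can also be expensive.

**Corollary 2.5.** *If $0<r<\rho\beta/2$, then no test with $2^{rn}$ samples distinguishes $s_1^2\ge\lambda'$ from $s_1^2\le\lambda$ with worst-case success probability above $1/2+o(1)$.*

**Proof.** Use (1) with $2r$ in place of $r$. By Appendix A.3, it has $s_1^2\ge\lambda'$ with probability $1-o(1)$.

Now replace the tags by independent fair signs. Then $K$ is a tensor product over blocks and tags. By Lemma 2.2(b), with probability $1-o(1)$ it has $s_1^2\le q+(1-q)\rho+o(1)<\lambda$.

Averaged over the functions $h_\tau$, the two models generate the same data unless two samples share some $U_\tau$. This has probability at most $2^{2rn}\binom BkM^{-k}=o(1)$. ∎

## 3 The Exact Threshold: Hiding a Subpopulation

To reach the exponent $\rho$, a single codeword must occupy almost the whole input. We make the label easy, and hide instead the set of inputs on which it is more robust to masking. The eigenfunction depends on that set.

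Assume $\beta>0$. Let $L$ be the least integer with $p:=1-\alpha^L>\max\{\lambda',11/12\}$. Fix
$$B\ge1,\qquad 0<q\le\frac\rho4,\qquad \delta=\min\Big\{\frac\rho8,\frac{\alpha\beta}5,\frac1{4B}\Big\},$$
and take a critical code of length $b=\lfloor(n-L)/B\rfloor$.

Draw a fair sign $Y$ and an independent $Z\in\{0,\dots,B\}$ with $\Pr[Z=j]=\delta$ for $j\ge1$. The input consists of $L$ copies of $Y$ and $B$ blocks, generated from variables $U_j$ that are independent given $(Y,Z)$:

- If $j=Z$, then $U_j$ is uniform on $[M]$ and block $j$ equals $Yc(U_j)$.
- If $j\ne Z$, then $U_j$ is uniform on $\{\pm1\}^b$ and block $j$ equals $U_j$.

**Theorem 3.1 (Proof in Appendix B).** *Suppose $nm=o(M)$. For every learner that receives $m$ samples $(X,Y,Z)$ and outputs an encoder of dimension at most $m$, there is an admissible sequence of this form on which*
$$\mathbb E\operatorname{err}(\Phi,\mu_1)\ge\tfrac34\alpha^{2L}q^2B\delta-o(1).$$

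**Proof of the remaining lower bounds in Theorem 1.2.** For part 1, suppose that $\log_2m\le\rho n+C\sqrt n$ along a subsequence. Take $B=1$, and take $q$ so small that $z_q\sqrt{\rho\alpha}>C$. Then $nm=o(M)$ along the subsequence, so $\mathcal R(m)>0$.

For part 3, take $q=\rho/4$ and $B=\lceil\rho/r\rceil-1$. Since $\rho/B>r$, we have $nm=o(M)$. Since $B\ge\max\{1,\rho/(2r)\}$, we have $B\delta\ge\frac{\rho\alpha}{10}\min\{1,\beta/r\}$. ∎

## 4 Generalization Bounds Without the Context Complexity

The upper bounds hold for any fixed embedding dimension $d$.

### 4.1 From the Spectrum to Rational Functions

If a masked coordinate is predictable, then it is nearly preserved by $K$. A bound on $s_{d+1}$ therefore limits how much better a full view predicts than a very sparse view.

**Lemma 4.1 (Proof in Appendix C.1).** *Suppose $s_{d+1}^2\le\lambda$, and fix $\eta\in(0,1)$. There is $t\in[n^{-2/3},n^{-1/3}]$ with the following property. Let $R$ keep each element of $S$ independently with probability $t/\rho$, and put*
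$$\xi_i=\Pi_{S\setminus i}X_i,\qquad p_i=\Pi_{R\setminus i}X_i,\qquad\tilde p_i=(1-\eta)p_i .$$
*Then*
$$\frac1n\sum_i\mathbb E\,\frac{(\xi_i-\tilde p_i)^2}{1-\tilde p_i^2}\le\beta+\eta+o(1).$$

Let $\operatorname{clip}$ denote truncation to $[-2,2]$. Let $\mathcal G_S(\theta)$ consist of the functions $\operatorname{clip}(a/a')$, where $a,a'$ are polynomials in $x_S$ of degree at most $\theta n$, and $a/0:=0$.

**Theorem 4.2 (Proof in Appendix C.2).** *If $s_{d+1}^2\le\lambda$, $|f|\le2$, and $\theta>0$ is fixed, then*
$$\mathbb E_S\inf_{g\in\mathcal G_S(\theta)}\|\Pi_Sf-g\|^2\le384\,\beta/\theta+o(1).$$

The approximation is in $L^2(P)$, but the class does not depend on $P$.

### 4.2 Learning with the Spectral Contrastive Loss

For functions $\Psi=(\psi_0,\dots,\psi_d)$ of the view, with $\psi_0\equiv1$, the spectral contrastive loss [3] is
$$\mathcal L(\Psi)=-2\sum_j\|T\psi_j\|^2+\sum_{j,l}\langle\psi_j,\psi_l\rangle^2 .$$
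Our learner replaces $P$ by the empirical distribution and minimizes this loss to within $1/n$, subject to $\psi_j(S,\cdot)\in\mathcal G_S$ for every $S$. It outputs $\Phi=(T\psi_1,\dots,T\psi_d)$.

**Theorem 4.3 (Proof in Appendix C.3).** *Suppose $s_d^2\ge\lambda'$, $s_{d+1}^2\le\lambda$, and $\|(|\mu_j|-2)_+\|\to0$ for $j\le d$.*

- *(a) Let $\mathcal G_S$ contain all $[-2,2]$-valued functions of $x_S$. If $(\log_2m-\rho n)/\sqrt n\to+\infty$, then $\sum_{j\le d}\mathbb E\operatorname{err}(\Phi,\mu_j)\to0$.*
- *(b) Let $m=2^{rn}$ with $0<r<1$. Let $\mathcal G_S=\mathcal G_S(\theta)$, where $\theta<1/2$ has binary entropy $r/2$. Then*
$$\sum_{j\le d}\mathbb E\operatorname{err}(\Phi,\mu_j)\le\frac{C_0d^2}{(\lambda'-\lambda)^3}\cdot\frac\beta r\log\frac er+o(1).$$

The case $d=1$ completes the proof of Theorem 1.2.

## 5 Conclusion

Our results describe how far the bounds for masking can be improved:

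1. Under a constant gap, the requirement $m\gg\kappa^4$ can be replaced by $\log_2m=\rho n+\omega(\sqrt n)$.
2. This is optimal whenever the excess association is positive.
3. At any smaller positive exponent, the minimax error is of order $\beta$ as $\beta\to0$.

Three questions remain open.

**The logarithmic factor.** We have not closed the factor $\log(e/r)$ in part 3 of Theorem 1.2. It comes from counting the monomials of degree at most $\theta n$.

**Stronger assumptions.** Our lower bounds constrain only the top of the spectrum. They do not address classes defined by a decay rate for the entire spectrum, or kernel access, which gives the learner additional information about $P$.

**Computation.** Our learners are statistical procedures, and we do not claim efficient implementations.

## Appendix A: Proofs for Section 2

### A.1 Tools

We use three standard results.

**Matrix Bernstein inequality** [17, Theorem 1.4]. Let $W_i$ be independent, centered, symmetric $N\times N$ matrices with $\|W_i\|\le\zeta$ and $\|\sum_i\mathbb EW_i^2\|\le\zeta$. For $0<x\le1$,
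$$\Pr\Big[\big\|\textstyle\sum_iW_i\big\|\ge x\Big]\le2Ne^{-3x^2/(8\zeta)}.$$
We always take $\zeta=2b^{-4}$, $x=1/b$ and $N=2^{O(b)}$. The failure probability then survives a union bound over $2^{O(b)}$ events.

**Uniform convergence** [18, Theorems 2.6.7 and 2.14.1]. Let $\mathcal G,\mathcal G'$ be classes of $[-2,2]$-valued functions with pseudo-dimension at most $D\ge1$. For the empirical mean $\hat{\mathbb E}$ of $m$ samples,
$$\mathbb E\sup_{g\in\mathcal G,\,g'\in\mathcal G'}|(\hat{\mathbb E}-\mathbb E)gg'|=O(\sqrt{D/m}). \tag{2}$$

**Efron–Stein decomposition** [19, Chapter 8]. On a product space, $f=\sum_\tau f_\tau$ orthogonally, where $f_\tau$ depends on the coordinates in $\tau$ and has mean zero in each of them. Conditioning on a set $J$ of coordinates keeps the terms with $\tau\subseteq J$. Hence, if a random $J$ contains each coordinate with probability at most $x$, conditioning shrinks the expected squared norm of a mean-zero function to at most $x$ times its value.

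The next lemma converts supervised lower bounds into encoder lower bounds.

**Lemma A.1.** *Let a random instance have a target $f^*$ with mean zero, unit norm and $|f^*|\le2$. Assume:*

- *With probability $1-o(1)$, we have $s_2^2\le\lambda$ and $\|Kf^*-\sigma f^*\|=o(1)$, for a constant $\sigma>\lambda'$.*
- *Averaged over the instance, every predictor of $f^*$ built from $2nm$ labeled samples has expected squared error at least $e_*-o(1)$.*

*Then, for every learner with $m$ labeled samples and embedding dimension at most $m$, some admissible sequence of instances has $\operatorname{err}(\mu_1,f^*)\to0$ and $\mathbb E\operatorname{err}(\Phi,\mu_1)\ge e_*-o(1)$.*

**Proof.** On the event in the first assumption,
$$\|Kf^*-\sigma f^*\|^2\ge(\sigma-s_1^2)^2\langle f^*,\mu_1\rangle^2+(\sigma-\lambda)^2\big(1-\langle f^*,\mu_1\rangle^2\big).$$
So $s_1^2\to\sigma$ and, for a suitable sign of $\mu_1$, $\|\mu_1-f^*\|\to0$. These instances are admissible, and $|\operatorname{err}(\Phi,\mu_1)-\operatorname{err}(\Phi,f^*)|=o(1)$ uniformly in $\Phi$.

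Given $\Phi$, minimize the empirical squared error of $\operatorname{clip}(w^\top\Phi+w_0)$ on $nm$ fresh samples. This class has pseudo-dimension $O(m)$. By (2), the resulting predictor has expected error at most $\operatorname{err}(\Phi,f^*)+o(1)$. The second assumption gives $\mathbb E\operatorname{err}(\Phi,f^*)\ge e_*-o(1)$ on average over instances. Since this error is at most $1$, discarding an $o(1)$ fraction of instances preserves the bound. ∎

**Lemma A.2.** *Suppose $\|G_i^\top G_j\|\le\epsilon<1/N$ for distinct $i,j\in[N]$. Then*
$$\Big\|\sum_iG_iG_i^\top\Big\|\le\max_i\|G_i\|^2+N\epsilon .$$
*If each $G_i^\top G_i$ is a projection, then the projection onto the sum of the ranges of the $G_i$ is $\preceq(1-N\epsilon)^{-1}\sum_iG_iG_i^\top$.*

**Proof.** The nonzero eigenvalues of $\sum_iG_iG_i^\top$ are those of the block matrix $(G_i^\top G_j)$, whose off-diagonal part has norm at most $N\epsilon$. This gives the first claim. For the second, the range of the block matrix lies in $\bigoplus_i\operatorname{range}(G_i^\top)$, where its diagonal part is the identity. So its nonzero eigenvalues are at least $1-N\epsilon$. ∎

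### A.2 Proof of Lemma 2.2

By symmetry and $\mathbb E\big||S|-\rho b\big|\le\sqrt b$,
$$\Pr[i\in S\mid\text{short}]\le\rho,\qquad\Pr[i\in S\mid\text{long}]\le\rho+o(1). \tag{3}$$

**(a)** For a short $S$ and a pattern $a$, apply Bernstein to the scalars $W_u=(2^{|S|}\mathbf 1[c(u)_S=a]-1)/M$. Their magnitudes and total variance are at most $2^\ell/M=b^{-4}$. There are at most $3^b$ pairs $(S,a)$.

**(b)** Let $\mathbf 1_a\in\mathbb R^M$ indicate $\{u:c(u)_S=a\}$, and let $\chi_F(u)=\prod_{i\in F}c(u)_i$. By (a), for short $S$,
$$\Pi_S\preceq\frac{2^{|S|}}{(1-1/b)M}\sum_a\mathbf 1_a\mathbf 1_a^\top=\frac1{(1-1/b)M}\sum_{F\subseteq S}\chi_F\chi_F^\top .$$
Put $w_F=\Pr[F\subseteq S\mid\text{short}]$. Then $\sum_Fw_F\le2^\ell$, and $w_F\le\rho$ for $F\ne\emptyset$ by (3). The term $F=\emptyset$ vanishes on mean-zero functions. For the remaining terms,
$$\Big\|\frac1M\sum_{F\ne\emptyset}w_F\chi_F\chi_F^\top\Big\|=\Big\|\frac1M\sum_uv_uv_u^\top\Big\|,\qquad v_u=(\sqrt{w_F}\,\chi_F(u))_{F\ne\emptyset}.$$
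The $v_u$ are independent, with $\|v_u\|^2\le2^\ell$ and $\mathbb Ev_uv_u^\top=\operatorname{diag}(w_F)\preceq\rho I$. Bernstein applies to $W_u=(v_uv_u^\top-\mathbb Ev_uv_u^\top)/M$ and bounds the displayed norm by $\rho+1/b$.

**(c)** Averaged over the code, each of the two probabilities is at most
$$\mathbb E\big[\mathbf 1[|S|>\ell]\min\{1,2M2^{-|S|}\}\big]\le\Pr[\ell<|S|\le\ell+5\log_2b]+\frac2b=O\Big(\frac{\log b}{\sqrt b}\Big).$$
Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 2.3

Let $N_B\sim\operatorname{Bin}(B,q)$ and $\sigma=1-\mathbb E\,\alpha^{\binom{N_B}k}$. As $B\to\infty$, we have $N_B>k$ with probability tending to one, and then $\binom{N_B}k>k$. Fix $B$ so large that $\sigma>\lambda'$. In Steps 1–3, fix a code satisfying Lemma 2.2.

We use the following notation for matrices on $\mathbb R^{[M]^B}$.

- $J$ is the set of long blocks, and $C_J$ is conditional expectation given $U_J$.
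- $Q$ is conditional expectation given $U_J$ and the views of the short blocks. Its average over masks with a given $J$ is $\bar Q$.
- $\mathcal T_J$ is the set of tags $\tau\not\subseteq J$, and $\mathcal V$ is the set of visible tags in $\mathcal T_J$.
- For a set $\mathcal E$ of tags, $D_{\mathcal E}$ is multiplication by $\prod_{\tau\in\mathcal E}h_\tau(u_\tau)$.

**Step 1: Undecoded tags look like noise.** We claim that, with probability $1-o(1)$, for all masks, all nonempty $\mathcal E\subseteq\mathcal T_J$, and both $H\in\{Q,\bar Q\}$,
$$\|H^{1/2}D_{\mathcal E}H^{1/2}\|\le1/b. \tag{4}$$

Choose $\tau\in\mathcal E$ and $j\in\tau\setminus J$, and condition on all tag functions except $h_\tau$. Then $D_{\mathcal E}=\sum_vh_\tau(v)D_v$, where $D_v$ is diagonal, with entries $\pm1$ on $\{u_\tau=v\}$ and zero elsewhere.

The matrix $H$ is a tensor product of positive semidefinite contractions. By Lemma 2.2(a), its $j$-th factor has diagonal entries at most $\zeta=2b^{-4}$. Since $u_j$ is constant on $\{u_\tau=v\}$, we get $\|D_vHD_v\|\le\zeta$.

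Let $W_v=h_\tau(v)H^{1/2}D_vH^{1/2}$. From $\pm D_v\preceq D_v^2$ we obtain $\|W_v\|\le\|D_vHD_v\|\le\zeta$. The $D_v$ have disjoint supports, so
$$\sum_vW_v^2=H^{1/2}\Big(\sum_vD_vHD_v\Big)H^{1/2}\preceq\zeta I.$$
Bernstein and a union bound give (4).

**Step 2: The gap.** Let $\mathbb E[f\mid Y]=0$. Revealing more information can only increase the norm of a conditional expectation, so we reveal $Y$ and $U_J$. Fix the value of $Y$.

Expanding in the visible tags shows that every function of the enlarged view lies in $\sum_{\mathcal E\subseteq\mathcal V}\operatorname{range}(D_{\mathcal E}Q)$. Since $D_{\mathcal E}D_{\mathcal E'}=D_{\mathcal E\triangle\mathcal E'}$, inequality (4) and Lemma A.2 show that the projection onto these functions is
$$\preceq(1+o(1))\sum_{\mathcal E\subseteq\mathcal V}D_{\mathcal E}QD_{\mathcal E}.$$
Averaging the sum over masks with a given $J$ yields
$$\sum_{\mathcal E\subseteq\mathcal T_J}\rho^{|\mathcal E|}D_{\mathcal E}\bar QD_{\mathcal E}=\alpha C_J+\sum_{\mathcal E\subseteq\mathcal T_J}G_{\mathcal E}G_{\mathcal E}^\top ,$$
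where $G_\emptyset=\bar Q^{1/2}(I-\alpha C_J)^{1/2}$ and $G_{\mathcal E}=\rho^{|\mathcal E|/2}D_{\mathcal E}\bar Q^{1/2}$ for $\mathcal E\ne\emptyset$. Here we used that $\bar Q$ is the identity on the range of $C_J$.

On the orthogonal complement of that range, $\bar Q$ has norm at most $\rho+o(1)$, by Lemma 2.2(b). Hence $\|G_{\mathcal E}\|^2\le\rho+o(1)$ for every $\mathcal E$, including $\emptyset$. By (4) and Lemma A.2, the average is $\preceq\alpha C_J+(\rho+o(1))I$.

Finally, Efron–Stein gives $\mathbb E_J\|C_Jf\|^2\le(q+o(1))\|f\|^2$. Therefore
$$\langle f,Kf\rangle\le(\rho+\alpha q+o(1))\|f\|^2\le\lambda\|f\|^2 .$$
This holds on a subspace of codimension two, so $s_2^2\le\lambda$.

**Step 3: The top eigenfunction.** Call a mask *successful* if it shows a tag $\tau\subseteq J$. This has probability $\sigma+o(1)$. By Lemma 2.2(c), successful masks determine $Y$, apart from an event of total probability $o(1)$.

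For any other mask, all visible tags belong to $\mathcal V$. By (4) with $H=Q$, every nonempty product of $(h_\tau(U_\tau))_{\tau\in\mathcal V}$ has mean at most $1/b$ in absolute value on every cell of the partition defining $Q$. These signs are therefore uniform on each cell up to a factor $1+o(1)$, so $|\Pi_SY|=o(1)$.

Averaging over masks gives $\|KY-\sigma Y\|=o(1)$.

**Step 4: Prediction is impossible.** Consider $2nm$ training samples and one test point. Since $\log_2M^k\ge\rho q'n-o(n)$ and $\rho q'>r$, the probability that the test point shares some $U_\tau$ with a training point is at most $2nm\binom BkM^{-k}=o(1)$.

Otherwise, averaged over the tag functions, its tags are fair signs independent of its latent variables, the code and the training data. Its label is then independent of everything the predictor sees. The expected squared error is at least $1-o(1)$, and Lemma A.1 applies with $f^*=Y$. ∎

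## Appendix B: Proofs for Section 3

**Proof of Theorem 3.1.** In Steps 1–2, fix a code satisfying Lemma 2.2. Let $J$ be the set of long blocks. The *enlarged view* consists of the view, the indicator of $\{Z\in J\}$ and, on that event, the triple $(Y,Z,U_Z)$. We use two facts.

- **(F1)** The enlarged view can be recovered from the view with error probability $o(1)$. Indeed, by Lemma 2.2(c), it suffices to look for a long block that agrees with a signed codeword.
- **(F2)** For either value of $Y$ and every $z\notin J$, the visible block coordinates given $Z=z$ are uniform up to a factor $1\pm1/b$, by Lemma 2.2(a). So on $\{Z\notin J\}$, they change the probabilities of $(Y,Z)$ only by factors $1+o(1)$.

**Step 1: The gap.** Let $\mathbb E[f\mid Y]=0$ and $\|f\|=1$. Reveal and fix $Y$, and let $\Pi$ be conditional expectation given the enlarged view. Write $f=\sum_{\tau\subseteq[B]}f_\tau$, using the Efron–Stein decomposition of $(U_1,\dots,U_B)$ separately for each value of $Z$.

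*Cross terms.* Let $f'$ depend only on $(Z,U_{\tau'})$. Its conditional expectation given the enlarged view and $Z$ depends only on $Z$ and the observed parts of the blocks in $\tau'$. To obtain $\Pi f'$, we average this function over the posterior of $Z$ on $\{Z\notin J\}$.

By (F2), replacing that posterior with $\Pr[Z=\cdot\mid Z\notin J]$ changes the result by $o(1)\|f'\|$ in norm. After the replacement, the result depends only on $(Z,U_{\tau'})$. It is therefore orthogonal to $f_\tau$ whenever $\tau\not\subseteq\tau'$. By symmetry, $\langle f_\tau,\Pi f_{\tau'}\rangle=o(1)$ for all $\tau\ne\tau'$.

*The empty component.* The function $f_\emptyset$ depends only on $Z$ and has mean zero. By (F2) and Cauchy–Schwarz,
$$\|\Pi f_\emptyset\|^2\le\sum_{j\in J}\delta f_\emptyset(j)^2+\frac{\big(\sum_{j\in J}\delta f_\emptyset(j)\big)^2}{\Pr[Z\notin J]}+o(1)\le2\sum_{j\in J}\delta f_\emptyset(j)^2+o(1).$$
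Its average is at most $2q\|f_\emptyset\|^2+o(1)\le\rho\|f_\emptyset\|^2+o(1)$.

*A nonempty component.* Choose $j\in\tau$. Split $f_\tau=f_1+f_2$ into its parts on $\{Z=j\}$ and $\{Z\ne j\}$. Reveal also $(\mathbf 1[Z=i],U_i)$ for all $i\ne j$.

If block $j$ is long, then $Z$ is now known. By (3), the average squared norm of the projection is at most $\|f_1\|^2+(\rho+o(1))\|f_2\|^2$.

If block $j$ is short, the posterior probability of $Z=j$ is at most $(1+1/b)\delta/(1-B\delta)\le2\delta$. By Cauchy–Schwarz, the projection of $f_1$ has squared norm at most $2\delta\|f_1\|^2$. Revealing $Z$ and using (3), the projection of $f_2$ has average squared norm at most $\rho\|f_2\|^2$.

Combining the two cases gives
$$\mathbb E\|\Pi f_\tau\|^2\le(q+2\delta)\|f_1\|^2+\rho\|f_2\|^2+2\sqrt{2\delta\rho}\,\|f_1\|\|f_2\|+o(1).$$
The mixed term is at most $\frac\rho2\|f_1\|^2+4\delta\|f_2\|^2$, and $q+2\delta\le\rho/2$. So the right side is at most $(\rho+4\delta)\|f_\tau\|^2+o(1)$.

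Summing over components gives $\langle f,Kf\rangle\le\rho+4\delta+o(1)<\lambda$. Hence $s_2^2\le\lambda$.

**Step 2: The top eigenfunction.** Fix a function $g$ on $\{0,\dots,B\}$. By (F2), the conditional expectation of $Yg(Z)$ given the enlarged view is:

- $Yg(Z)$, if $Z\in J$;
- $Y\,\mathbb E[g(Z)\mid Z\notin J]+o(1)$, if $Z\notin J$ and a copy of $Y$ is visible;
- $o(1)$ otherwise.

By (F1), the same formula holds for the ordinary view up to $o(1)$ in mean square. Thus $\|K(Yg)-Y\mathsf Kg\|=o(1)$, where
$$(\mathsf Kg)(z)=\mathbb E_J\Big[\mathbf 1[z\in J]\,g(z)+p\,\mathbf 1[z\notin J]\,\mathbb E[g(Z)\mid Z\notin J]\Big]$$
and $J\subseteq[B]$ is $q$-random.

The operator $\mathsf K$ does not depend on $n$. It is self-adjoint for the law of $Z$, has nonnegative entries, and satisfies $0\preceq\mathsf K\preceq I$. Also,
$$\mathsf K1=p+\alpha^Lq\,\mathbf 1[z\ne0].$$
So its top eigenvalue satisfies $\sigma\ge p>\lambda'$, and it has a nonnegative unit eigenvector $g$. Since $\Pr[Z\notin J]\ge3/4$, we have $\sigma g(z)\le qg(z)+4/3$. With $\sigma\ge11/12$ and $q\le1/4$, this gives $g\le2$.

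Finally, $\mathsf K-\sigma I$ is a contraction that annihilates $g$. Hence
$$\operatorname{Var}g=\|1-\langle1,g\rangle g\|^2\ge\|(\mathsf K-\sigma I)1\|^2\ge\operatorname{Var}(\mathsf K1)\ge\tfrac34\alpha^{2L}q^2B\delta .$$

**Step 3: Prediction is impossible.** Draw the codeword index of the test point in advance, independently of its $(Y,Z)$. With probability at least $1-2nm/M=1-o(1)$, none of $2nm$ training points uses that index.

On this event, averaged over the code, the test blocks are uniform whatever $(Y,Z)$ is. So $Z$ is independent of $Y$, the test input and the training data. Every predictor of $f^*=Yg(Z)$ therefore has expected squared error at least $\operatorname{Var}g-o(1)$. Apply Lemma A.1. ∎

## Appendix C: Proofs for Section 4

**Lemma C.1.** *For a $t$-random set $R$ and $f\in L^2(P)$,*
$$\sum_i\mathbb E\|\Pi_{R\cup i}f-\Pi_{R\setminus i}f\|^2\le\|f\|^2\sqrt{\frac n{t(1-t)}} .$$

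**Proof.** Put $F(R)=\|\Pi_Rf\|^2\in[0,\|f\|^2]$. By orthogonality, the left side equals
$$\sum_i\mathbb E[F(R\cup i)-F(R\setminus i)]=\frac{\operatorname{Cov}(F(R),|R|)}{t(1-t)} .$$
Apply Cauchy–Schwarz. ∎

### C.1 Proof of Lemma 4.1

For a $t$-random $R$, the function $v(t)=\frac1n\sum_i\mathbb E\|\Pi_{R\setminus i}X_i\|^2$ is nondecreasing and lies in $[0,1]$. By pigeonhole over dyadic scales, some $t\in[n^{-2/3},n^{-1/3}]$ has $v(2t)-v(t)=O(1/\log n)$. Fix this $t$.

Let $R'$ be $t$-random and independent of $(R,S)$, and put $p_i'=\Pi_{R'\setminus i}X_i$. Comparing both $p_i$ and $p_i'$ with $\Pi_{(R\cup R')\setminus i}X_i$ gives
$$\frac1n\sum_i\mathbb E(p_i-p_i')^2\le4\big(v(2t)-v(t)\big)=o(1). \tag{5}$$

Let $w(x)=(1-(1-\eta)^2x^2)^{-1/2}$. On $[-1,1]$, it is Lipschitz and $w^2\le1/\eta$. For fixed $R'$, define the test functions
$$g_i=w(p_i')(X_i-p_i').$$
They satisfy $\|g_i\|\le1$, $\Pi_{R'\cup i}g_i=g_i$ and $\Pi_{R'\setminus i}g_i=0$. Hence $|\langle g_i,\mu_j\rangle|\le\|(\Pi_{R'\cup i}-\Pi_{R'\setminus i})\mu_j\|$. By Lemma C.1, $\sum_i\mathbb E\langle g_i,\mu_j\rangle^2=o(n)$ for each $j$.

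Since $1-\lambda=\alpha(1-\beta)$, the spectral assumption gives
$$\mathbb E_S\|g_i-\Pi_Sg_i\|^2=\langle g_i,(I-K)g_i\rangle\ge\alpha(1-\beta)\Big(\|g_i\|^2-\sum_{j\le d}\langle g_i,\mu_j\rangle^2\Big). \tag{6}$$

To bound the left side from above, predict $g_i$ by $w(p_i)(\Pi_SX_i-p_i)$. This is a function of $X_S$ because $R\subseteq S$. Its residual is
$$\mathbf 1[i\notin S]\,w(p_i)(X_i-\xi_i)+O_\eta(|p_i-p_i'|).$$
The event $\{i\notin S\}$ has probability $\alpha$ and is independent of $(X_i,p_i,\xi_i)$. Average (6) over $i$ and $R'$, use (5), and note that $R$ and $R'$ have the same law. We obtain
$$\frac1n\sum_i\mathbb E\,w(p_i)^2(X_i-\xi_i)^2\ge\frac{1-\beta}n\sum_i\mathbb E\,w(p_i)^2(X_i-p_i)^2-o(1).$$

Conditional orthogonality gives
$$\mathbb E\,w(p_i)^2(X_i-\xi_i)^2+\mathbb E\,w(p_i)^2(\xi_i-p_i)^2=\mathbb E\,w(p_i)^2(X_i-p_i)^2\le1 .$$
Therefore $\frac1n\sum_i\mathbb E\,w(p_i)^2(\xi_i-p_i)^2\le\beta+o(1)$. Replacing $\xi_i-p_i$ by $\xi_i-\tilde p_i$ adds $\eta^2\mathbb E\,w(p_i)^2p_i^2\le\eta$, because $\Pi_{R\setminus i}\xi_i=p_i$. ∎

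### C.2 Proof of Theorem 4.2

Take $R\subseteq S$ from Lemma 4.1, and fix $S$, $R$ and a value of $X_R$. Let $P'$ be the conditional law of $X_{S\setminus R}$, and let $\pi$ be the product measure with means $\tilde p_i$. It has full support. Put $\varphi=\sqrt{P'/\pi}$ and $g=\Pi_Sf$. Conditional expectations are set to zero where they are undefined.

For $i\in S\setminus R$, let $\varphi_i$ be the square root of the ratio of the marginals of $P'$ and $\pi$ that omit coordinate $i$. Let $g^{(i)}=\Pi_{S\setminus i}f$. Squared Hellinger distance is at most $\chi^2$-divergence, so
$$\|\varphi-\varphi_i\|_\pi^2\le\mathbb E_{P'}\frac{(\xi_i-\tilde p_i)^2}{1-\tilde p_i^2}.$$
Since $|g^{(i)}|\le2$, we also have
$$\|g\varphi-g^{(i)}\varphi_i\|_\pi^2\le2\,\mathbb E_{P'}(g-g^{(i)})^2+8\|\varphi-\varphi_i\|_\pi^2 .$$

If functions $F_i$ do not depend on coordinate $i$, Efron–Stein shows that the part of $F$ of degree above $D$ has squared norm at most $D^{-1}\sum_i\|F-F_i\|_\pi^2$. Let $a$ and $a'$ be the truncations of $g\varphi$ and $\varphi$ to degree $D=\theta n/2$. Average over $S,R,X_R$. Lemma 4.1, and Lemma C.1 at $t=\rho$, give
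$$\mathbb E\|a'-\varphi\|_\pi^2\le\frac{2(\beta+\eta)}\theta+o(1),\qquad\mathbb E\|a-g\varphi\|_\pi^2\le\frac{16(\beta+\eta)}\theta+o(1). \tag{7}$$

Put $\hat g=\operatorname{clip}(a/a')$. Pointwise,
$$\varphi|\hat g-g|\le2|a-g\varphi|+8|a'-\varphi| .$$
If $|a'-\varphi|\ge\varphi/2$, this follows from $|\hat g-g|\le4$. Otherwise $a'>\varphi/2$, and it follows from $|\hat g-g|\le|a-ga'|/a'$.

Square this inequality, integrate against $\pi$, and use (7):
$$\mathbb E(\hat g-g)^2\le8\,\mathbb E\|a-g\varphi\|_\pi^2+128\,\mathbb E\|a'-\varphi\|_\pi^2\le\frac{384(\beta+\eta)}\theta+o(1).$$

As functions of all of $x_S$, the polynomials $a,a'$ have degree at most $D+|R|$. This is at most $\theta n$ with probability $1-o(1)$. On the remaining event, use the zero function. Since $\eta$ was arbitrary, the theorem follows. ∎

### C.3 Proof of Theorem 4.3

**Estimation error.** Let $\Delta_{S,S'}$ be the supremum in (2) for the classes $\mathcal G_S,\mathcal G_{S'}$. With independent masks $S,S'$,
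$$\|T\psi_j\|^2=\mathbb E_{S,S'}\mathbb E_X[\psi_j(S,X_S)\psi_j(S',X_{S'})].$$
Similarly, $\langle\psi_j,\psi_l\rangle\in[-4,4]$ is an average over one mask. The empirical loss $\hat{\mathcal L}$ therefore satisfies
$$\sup_\Psi|\hat{\mathcal L}(\Psi)-\mathcal L(\Psi)|\le2(d+1)\,\mathbb E_{S,S'}\Delta_{S,S'}+8(d+1)^2\,\mathbb E_S\Delta_{S,S}. \tag{8}$$
No union bound over masks is needed.

In case (a), the pseudo-dimension is at most $2^{|S|}$, and $2^{|S|}/m\to0$ in probability. Since $\Delta_{S,S'}\le8$, inequality (2) shows that (8) has expectation $o(1)$.

In case (b), the polynomials form a space of dimension $D\le2^{rn/2}$. The subgraph $\{(x,y):\operatorname{clip}(a/a')(x)>y\}$ is a fixed Boolean combination of fixed conditions on $y$ and sign conditions on $a'(x)$ and $a(x)-ya'(x)$. These functions range over vector spaces of dimension at most $2D$. The pseudo-dimension is thus $O(D)$, and again (8) has expectation $o(1)$.

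**Approximation error.** Let $\mathcal K=T^*T=\sum_is_i^2\,\nu_i\otimes\nu_i$, where $\nu_i=T^*\mu_i/s_i$ for $s_i>0$. Let $\mathcal K_d$ be the part with $i\le d$, and put $W=\sum_j\psi_j\otimes\psi_j$. In the Frobenius inner product,
$$\mathcal L(\Psi)=\|W\|_F^2-2\langle\mathcal K,W\rangle .$$
Put $\mathcal L^*=-\|\mathcal K_d\|_F^2$. Since $\langle\mathcal K-\mathcal K_d,W\rangle\ge0$ and $\|\psi_j\|+\|T^*\mu_j\|\le3$,
$$\mathcal L(\Psi)-\mathcal L^*\le\|W-\mathcal K_d\|_F^2\le9d\sum_{j=1}^d\|\psi_j-T^*\mu_j\|^2 . \tag{9}$$

Now $T^*\mu_j$ is within $o(1)$ of $T^*\operatorname{clip}(\mu_j)$, whose restriction to mask $S$ is $\Pi_S\operatorname{clip}(\mu_j)$. In case (a), that function is feasible. In case (b), Theorem 4.2 approximates it. By (8) and (9), the learner's expected excess loss is $o(1)$ in case (a), and $O(d^2\beta/\theta)+o(1)$ in case (b).

**From the loss to the encoder.** Let $Q$ project onto $\operatorname{span}(\psi_0,\dots,\psi_d)$, and put $e_i=\|\nu_i-Q\nu_i\|^2$. Since $W=QWQ$,
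$$\mathcal L(\Psi)\ge-\|Q\mathcal KQ\|_F^2\ge-\sum_is_i^4\|Q\nu_i\|^2 .$$
The rank of $Q$ is at most $d+1$, so $\sum_{i>d}\|Q\nu_i\|^2\le\sum_{i\le d}e_i$. Hence
$$\mathcal L(\Psi)-\mathcal L^*\ge(\lambda'^2-\lambda^2)\sum_{i\le d}e_i .$$

The function $TQ\nu_i/s_i$ is an affine function of $\Phi$, and $\mu_i=T\nu_i/s_i$. Thus $\operatorname{err}(\Phi,\mu_i)\le e_i/\lambda'$ for $i\le d$, and
$$\sum_{i\le d}\operatorname{err}(\Phi,\mu_i)\le\frac{\mathcal L(\Psi)-\mathcal L^*}{(\lambda'-\lambda)^3}.$$
Finally, binary entropy $r/2$ implies $1/\theta=O(r^{-1}\log(e/r))$. Both claims follow. ∎
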